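\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Finite compensation for a class of multi-dimensional random walks with long jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queues with batch arrivals and batch services lead to reflected random walks on $\Z_+^d$ with long jumps. We study a class of such walks for every $d\ge2$. In the plane the boundary rule is Lindley's recursion, and each further coordinate follows a prescribed rule defined by Young tableaux. Suppose that the walk is stable, that its jumps have suitable exponential moments, and that its kernel times the Vandermonde product is a determinant of functions of one variable. We show that the stationary distribution function is then an explicit $d\times d$ determinant built from two one-dimensional marginals. For bounded jumps it is a finite sum of product-form terms, with polynomial factors if roots coincide. The three-term theorem of Adan and Dimitriou follows from the planar nearest-neighbour case. For bounded jumps, and under irreducibility and non-degeneracy assumptions, the condition on the kernel is also necessary for the formula to hold on an open set of loads.
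\end{abstract}

\section{Introduction}
We consider queueing systems in which jobs arrive and are served in batches, and ask when the stationary distribution is a finite linear combination of product-form terms $\gamma_1^{x_1}\cdots\gamma_d^{x_d}$. The compensation method of Adan, Wessels and Zijm \cite{AWZ} adds such terms one at a time, each repairing an error on a boundary, and it usually produces an infinite series. Adan and Dimitriou \cite{AD} found a class of nearest-neighbour walks in the quarter plane for which it stops after three terms. Their Condition A forbids jumps to the North-East and South-West, Conditions B and D fix the boundary behaviour, and Condition C requires the interior probabilities to satisfy
\begin{equation}\label{oldC}
q_{1,0}q_{-1,0}=q_{0,1}q_{0,-1}=q_{1,-1}q_{-1,1}.
\end{equation}
This explains the solution of a two-queue model in \cite{DWFB}. Among the directions left open in \cite[Section 4]{AD} are walks in more than two dimensions, and longer jumps to the South-East and North-West. We treat both.

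For planar nearest-neighbour walks, sums of geometric terms were studied by Chen, Boucherie and Goseling \cite{CBG1,CBG2}. For reflected Brownian motion in a wedge, Dieker and Moriarty \cite{DM} gave a necessary and sufficient condition, which does not involve the drift, and a determinantal formula. Less is known for long jumps. Bruneel and Devos \cite{BD} obtained finite sums for a family of two parallel queues with batch arrivals and single services. Hoang, Raschel and Tarrago \cite{HRT} constructed harmonic functions of symmetric driftless walks in the quadrant whose positive jumps are small. Closest to our planar result is the work of Bousquet-M\'elou, Fusy and Raschel \cite{BFR} on walks with steps $(1,-1)$ and $(-i,j)$, $i,j\ge0$, the latter weighted according to $i+j$. At zero drift they found a harmonic function whose generating function is rational with a separable denominator. Subsection \ref{ex2} contains a two-sided version of their step set.

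In higher dimensions, finite sums over a Weyl group give the probability of never leaving a Weyl chamber; see Biane, Bougerol and O'Connell \cite{BBO} and Lecouvey, Lesigne and Peign\'e \cite{LLP1,LLP2}. Our tableau rule is taken from that theory. Those formulas rely on a reflection symmetry at every wall, which Lindley's recursion does not have when jumps are long. We replace the reflections at two walls by one-dimensional Wiener--Hopf factors. The shape of the resulting determinant was suggested by Koike's formula for universal rational characters \cite{Ko}.

\paragraph{Contribution.} We work with stable walks on $\Z_+^d$ that obey a specified boundary rule, Condition B$^*$. For $d=2$ these are all stable Lindley walks. Conditions A and C and the nearest-neighbour assumption of \cite{AD} are replaced by Condition C$^*$, which consists of an exponential moment assumption and one determinantal identity.
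\begin{itemize}
\item Under B$^*$ and C$^*$ we obtain the stationary distribution in closed form, in every dimension. For bounded jumps it is a finite sum of product forms, with explicit coefficients when the roots involved are distinct (Theorem \ref{main}). The three-term theorem of \cite{AD} is derived from it in Subsection \ref{ex1}.
\item For $d=2$ and bounded jumps of any length, the solution still consists of three product measures, although their factors need not be geometric (Corollary \ref{plane}).
\item For bounded non-degenerate jumps and distinct roots, we give a finite necessary and sufficient test for the formula at a single load (Proposition \ref{test}). For bounded, non-degenerate and aperiodic jumps with an irreducible kernel, the formula holds on an open set of loads if and only if C$^*$ holds (Theorem \ref{converse}).
\end{itemize}

Section \ref{model} contains the model and the general results, Section \ref{examples} three queueing examples, and Section \ref{discussion} a discussion of the conditions.

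\section{The model and its equilibrium equations}\label{model}
Inequalities, maxima and positive parts of vectors are taken coordinatewise, and $w^e=\prod_jw_j^{e_j}$. Consider $d\ge 2$ queues that evolve as
\begin{equation}\label{rec}
Q(t+1)=(Q(t)-S(t))^++A(t)=\max\{Q(t)+X(t),A(t)\},\qquad X=A-S.
\end{equation}
The pairs $(A(t),S(t))$ are independent copies of a random element $(A,S)$ of $\Z_+^d\times\Z_+^d$, in which $A$ and $S$ may be dependent. We call the walk \emph{stable} if $A$ and $S$ have finite means and $\E X_i<0$ for all $i$.

Fix $k$ with $1\le k<d$. The map
\[
\partial n=(n_1-n_2,\dots,n_{k-1}-n_k,\ n_k,\ -n_{k+1},\ n_{k+1}-n_{k+2},\dots,n_{d-1}-n_d)
\]
is a bijection of $\Z^d$. We encode the jump by the vector $G$ with $X=-\partial G$, so that $X_k=-G_k$ and $X_{k+1}=G_{k+1}$. We encode a state $x=\partial n$ by $e=e(x)$, where $e_j=n_j+k-j$. Then
\[
x\ge0\iff e_1>\dots>e_k\ge0>e_{k+1}>\dots>e_d,\qquad e(x-X)=e(x)+G.
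\]

A \emph{signature} is a weakly decreasing integer vector. For a signature $\mu\in\Z^k$, a \emph{tableau of type $\mu$} is a semistandard Young tableau $T$ of shape $(\mu_1-\mu_k,\dots,\mu_{k-1}-\mu_k)$ with entries in $\{1,\dots,k\}$. Let $\wt_j(T)$ be $\mu_k$ plus the number of entries $j$. The Schur function $s_\mu=\sum_Tw^{\wt(T)}$ is symmetric. For signatures $\nu\in\Z^{d-k}$ we use the same notions with entries in $\{k+1,\dots,d\}$.

\medskip\noindent
\textbf{Condition B$^*$:} There are numbers $v_1>\dots>v_d>0$ and weights $p_{\mu,\nu}\ge0$ such that $(A,S)$ is generated as follows. A pair $(T,T')$ of tableaux of types $(\mu,\nu)$ is drawn with probability $p_{\mu,\nu}v^G$, where $G=(\wt(T),\wt(T'))$. For $j\ne k$, let $\varepsilon_j$ be the maximum over $c\ge0$ of the number of entries $j+1$ minus the number of entries $j$ in the last $c$ columns of $T$ (if $j<k$) or of $T'$ (if $j>k$). Then
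\[
X=-\partial G,\qquad A=(\varepsilon_1,\dots,\varepsilon_{k-1},X_k^+,X_{k+1}^+,\varepsilon_{k+1},\dots,\varepsilon_{d-1}),\qquad S=A-X.
\]

Thus queues $k$ and $k+1$ follow Lindley's recursion $Q_i\mapsto(Q_i+X_i)^+$. Each other queue reads the columns from left to right, and makes one Lindley step of size at most one per column. Subsection \ref{ex3} gives an instance that can be stated without tableaux. The \emph{kernel} is
\[
K(w)=\E\prod_{j=1}^d(w_j/v_j)^{G_j}-1=\sum_{\mu,\nu}p_{\mu,\nu}\,s_\mu(w_1,\dots,w_k)\,s_\nu(w_{k+1},\dots,w_d)-1.
\]
It satisfies $K(v)=0$. Write $\Delta(w)=\prod_{i<j}(w_i-w_j)$.

\medskip\noindent
\textbf{Condition C$^*$:} There are an open annulus $\mathcal A$, centred at $0$ and containing $[v_d,v_1]$, and analytic functions $\varphi_1,\dots,\varphi_d$ on $\mathcal A$, such that the series $K$ converges absolutely on $\mathcal A^d$ and
\[
\Delta(w)K(w)=\det\big[\varphi_l(w_j)\big]_{j,l=1}^d .
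\]

\begin{remark}\label{rem2d}
For $d=2$ the tableaux are empty. Condition B$^*$ then only says that $Q(t+1)=(Q(t)+X(t))^+$, with an arbitrary law $q_{i,j}=\PP(X=(i,j))$. Take $v=(1,\rho)$ with $0<\rho<1$, and put $\tilde q_{i,j}=q_{i,j}-\one_{\{i=j=0\}}$. The coefficient of $w_1^iw_2^j$ in $\Delta K$ is
\[
\rho^{-j}\big(\tilde q_{1-i,j}-\rho\,\tilde q_{-i,j-1}\big).
\]
Apart from convergence, C$^*$ says that this matrix is skew-symmetric of rank two. For a nearest-neighbour walk the matrix is $4\times4$, and its Pfaffian must vanish. With $p=\rho q_{-1,-1}$ the conditions become
\[
q_{0,1}=\rho q_{-1,0},\quad q_{1,0}=\rho q_{0,-1},\quad q_{1,1}=\rho p,\quad
q_{1,-1}q_{-1,1}=q_{1,0}q_{-1,0}+p(1-q_{0,0}+p).
\]
For $p=0$ we recover Condition A and \eqref{oldC}. For $p>0$ all eight directions may occur.
\end{remark}

We write the equilibrium equations for the distribution function. The next lemma is the classical time-reversal argument of Loynes, and it holds for \eqref{rec} also when $d=1$.

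\begin{lemma}\label{unique}
A stable walk has a unique stationary distribution $\pi$. The function $H(x)=\sum_{y\le x}\pi(y)$ is the only bounded solution of
\begin{equation}\label{eq}
H(x)=\E\big[\one_{\{A\le x\}}H(x-X)\big],\qquad x\in\Z_+^d,
\end{equation}
that tends to $1$ as $\min_ix_i\to\infty$.
\end{lemma}
\begin{proof}
Let $\Sigma_t=X(1)+\dots+X(t)$ and $Z_t=\max_{1\le s\le t}(\Sigma_{s-1}+A(s))$. Iterating \eqref{rec} and reversing the order of the slots shows that $Q(t)$ has the law of $\max\{Q(0)+\Sigma_t,Z_t\}$. Since $\Sigma_t/t\to\E X$ and $A(t)/t\to0$ almost surely, this vector converges to the finite limit $Z_\infty$, whatever $Q(0)$ is. Hence the law of $Z_\infty$ is the unique stationary distribution, and \eqref{eq} follows from \eqref{rec}. Any bounded solution $H'$ of \eqref{eq} satisfies $H'(x)=\E[\one_{\{Z_t\le x\}}H'(x-\Sigma_t)]$. If $H'$ has the stated limit, dominated convergence gives $H'(x)=\PP(Z_\infty\le x)$.
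\end{proof}

\subsection{The compensation procedure}
From now on the walk is stable and satisfies B$^*$. We also assume that C$^*$ holds or that the jumps are bounded. The procedure has four steps.
\begin{enumerate}
\item Solve the one-dimensional Lindley recursions of queues $k$ and $k+1$, and form a product from the two solutions.
\item Compensate by antisymmetrizing this product. The result satisfies \eqref{eq}, on all boundaries as well, up to an error given by a single integral (Lemma \ref{error}).
\item Use C$^*$ to show that the error vanishes (Lemma \ref{stop}).
\item Normalize (Lemma \ref{limit}).
\end{enumerate}

Let $\pi^{(i)}$ be the stationary law of queue $i$ and $F_i$ its generating function. For $e\in\Z^d$ define a $d\times d$ matrix by
\[
M_{j,l}(e)=\sum_{m=0}^{e_j}\pi^{(k)}_m\,v_k^{m}\,v_l^{e_j-m}\quad(j\le k),\qquad
M_{j,l}(e)=\sum_{m=0}^{-e_j-1}\pi^{(k+1)}_m\,v_{k+1}^{-m}\,v_l^{e_j+m}\quad(j>k),
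\]
where empty sums are zero. The candidate solution is
\begin{equation}\label{cand}
\widehat H(x)=\frac{\det M(e)}{C\,v^{e}},\quad e=e(x),\qquad
C=\prod_{j\le k}F_k\Big(\frac{v_k}{v_j}\Big)\prod_{j>k}F_{k+1}\Big(\frac{v_j}{v_{k+1}}\Big).
\end{equation}

Choose $0<r<v_d$ and $R>v_1$, both in $\mathcal A$ if C$^*$ is assumed. Put
\[
\Phi_j(w)=\frac{F_k(v_k/w)}{\prod_l(w-v_l)}\quad(j\le k),\qquad
\Phi_j(w)=-\frac{F_{k+1}(w/v_{k+1})}{\prod_l(w-v_l)}\quad(j>k).
\]
Integrals involving $\Phi_j$ are taken over $|w|=R$ if $j\le k$, and over $|w|=r$ if $j>k$. Expanding $1/(w-v_l)$ in a geometric series gives
\[
M_{j,l}(e)=\oint w^{e_j}\,\Phi_j(w)\prod_{s\ne l}(w-v_s)\,\frac{dw}{2\pi i}.
\]
The $d$ polynomials $\prod_{s\ne l}(w-v_s)$ form a basis of the polynomials of degree less than $d$. Their determinant at $w_1,\dots,w_d$ is therefore $c_v\Delta(w)$ with $c_v\ne0$. Hence
\begin{equation}\label{J}
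\det M(e)=c_vJ_1(e),\qquad\text{where}\quad
J_N(e)=\oint\!\cdots\!\oint w^e\,\Delta(w)N(w)\prod_{j=1}^d\Phi_j(w_j)\frac{dw_j}{2\pi i}.
\end{equation}

\begin{lemma}[Compensation step]\label{error}
For $x\in\Z_+^d$ and $e=e(x)$,
\[
\E\big[\one_{\{A\le x\}}\widehat H(x-X)\big]-\widehat H(x)=\frac{c_v}{C\,v^e}\,J_K(e).
\]
\end{lemma}
\begin{proof}
We use the Littlewood--Richardson rule in the form proved by Stembridge \cite{St}. Let $\mathsf a_f=\det[w_i^{f_j}]_{i,j\le k}$ and $\delta=(k-1,\dots,1,0)$. For signatures $n,\mu\in\Z^k$,
\[
\mathsf a_{n+\delta}\,s_\mu=\sum_{T\text{ good}}\mathsf a_{n+\delta+\wt(T)}.
\]
Here a tableau $T$ of type $\mu$ is \emph{good} if, for every $c$, adding to $n$ the letter counts of the last $c$ columns of $T$ gives a weakly decreasing vector. (The rule is stated in \cite{St} for partitions. Multiplying by a power of $w_1\cdots w_k$ gives it for signatures.) Thus $T$ is good if and only if $\varepsilon_j\le n_j-n_{j+1}$ for all $j<k$.

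Since $s_\mu$ is symmetric, $\mathsf a_{n+\delta}s_\mu$ also equals the same sum over all $T$. Let $\Lambda$ be an antisymmetric function on $\Z^k$. The linear functional $w^f\mapsto\Lambda(f)/k!$ sends $\mathsf a_f$ to $\Lambda(f)$, so
\begin{equation}\label{LR}
\sum_{T\text{ good}}\Lambda(n+\delta+\wt(T))=\sum_{\text{all }T}\Lambda(n+\delta+\wt(T)).
\end{equation}

By B$^*$, the expectation in the lemma equals
\[
\frac1{C\,v^e}\sum_{\mu,\nu}p_{\mu,\nu}\sum_{(T,T'):\,A\le x}\det M(e+G).
\]
If $A_k>x_k$, then $e_k+G_k<0$ and row $k$ of $M(e+G)$ vanishes. If $A_{k+1}>x_{k+1}$, then $e_{k+1}+G_{k+1}\ge0$ and row $k+1$ vanishes. These two constraints may therefore be dropped. With $x=\partial n$, the other constraints say that $T$ is good for $(n_1,\dots,n_k)$ and that $T'$ is good for $(n_{k+1},\dots,n_d)$. Now $\det M(e)$ is antisymmetric in $e_1,\dots,e_k$ and in $e_{k+1},\dots,e_d$. Two applications of \eqref{LR} remove these constraints too.

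By \eqref{J}, the unrestricted inner sum is $c_vJ_{s_\mu s_\nu}(e)$. Absolute convergence allows summation over $\mu,\nu$ under the integral, which gives $c_vJ_{K+1}(e)$. Subtracting $\widehat H(x)$ completes the proof.
\end{proof}

Let $\kappa_j(w)$ be the value of $K$ at the point obtained from $v$ by replacing $v_j$ with $w$. In particular,
\[
\kappa_k(w)=\E(v_k/w)^{X_k}-1,\qquad\kappa_{k+1}(w)=\E(w/v_{k+1})^{X_{k+1}}-1.
\]

\begin{lemma}[Termination]\label{stop}
Under C$^*$, $J_K(e(x))=0$ for all $x\in\Z_+^d$.
\end{lemma}
\begin{proof}
Since $K(v)=0$, the matrix $[\varphi_l(v_j)]$ is singular. After a linear change of the $\varphi_l$ with determinant one, we may assume that $g=\varphi_1$ vanishes at $v_1,\dots,v_d$. Evaluate C$^*$ at $v$ with $v_j$ replaced by $w$, and expand along the first column. This gives
\begin{equation}\label{g}
\kappa_j(w)\prod_{l\ne j}(w-v_l)=c_j\,g(w),\qquad j=k,k+1.
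\end{equation}
Here $c_j\ne0$, because $\E X_j\ne0$.

Let $j\le k$ and $z=v_k/w$. By \eqref{g},
\[
c_k\,g(w)\Phi_j(w)=\frac1w\cdot\frac{(\E z^{X_k}-1)F_k(z)}{1-z}.
\]
On the contour $|z|<1$, and the coefficient of $z^m$ in the last fraction is $\PP(Q_k+X_k\le m)-\PP(Q_k\le m)$, where $Q_k$ has law $\pi^{(k)}$ and is independent of $X_k$. Stationarity makes it zero for $m\ge0$. Hence $\oint w^{e_j}g(w)\Phi_j(w)\,dw=0$, since $e_j\ge0$.

For $j>k$ put $z=w/v_{k+1}$. Then
\[
c_{k+1}\,g(w)\Phi_j(w)=\frac1{v_{k+1}}\cdot\frac{(\E z^{X_{k+1}}-1)F_{k+1}(z)}{1-z}
\]
contains only negative powers of $w$, for the same reason. The integral again vanishes, since $e_j\le-1$.

Finally, expand $\Delta K=\det[\varphi_l(w_j)]$ along its first column. The $j$th term is $g(w_j)$ times a function that does not involve $w_j$. Integrating over $w_j$ first shows that it contributes zero to $J_K(e)$.
\end{proof}

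\begin{lemma}[Normalization]\label{limit}
The function $\widehat H$ is bounded on $\Z_+^d$ and tends to $1$ as $\min_ix_i\to\infty$.
\end{lemma}
\begin{proof}
Put $l_j=\min(l,k)$ if $j\le k$, and $l_j=\max(l,k+1)$ if $j>k$. Write $M_{j,l}=v_{l_j}^{e_j}\vartheta_{j,l}$. For $j\le k$,
\[
\vartheta_{j,l}=\sum_{m\le e_j}\pi_m^{(k)}(v_k/v_l)^m\quad(l\le k),\qquad
\vartheta_{j,l}=\sum_{m\le e_j}\pi_m^{(k)}(v_l/v_k)^{e_j-m}\quad(l>k),
\]
and for $j>k$,
\[
\vartheta_{j,l}=\sum_{m<-e_j}\pi_m^{(k+1)}(v_l/v_{k+1})^m\quad(l>k),\qquad
\vartheta_{j,l}=\sum_{m<-e_j}\pi_m^{(k+1)}(v_{k+1}/v_l)^{-e_j-m}\quad(l\le k).
\]
All these numbers lie in $[0,1]$. As $\min_ix_i\to\infty$ we have $\prod_j\vartheta_{j,j}\to C$ and $\vartheta_{k,k+1}\to0$.

For a permutation $\sigma$ put
\[
\zeta_t=\prod_{j\le t}\frac{v_{\min(\sigma(j),k)}}{v_j}\quad(t\le k),\qquad
\zeta_t=\prod_{j\ge t}\frac{v_j}{v_{\max(\sigma(j),k+1)}}\quad(t>k).
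\]
For $t\le k$, the $s$th smallest of the indices $\min(\sigma(j),k)$, $j\le t$, is at least $s$. Hence $\zeta_t\le1$, and for $t<k$ equality forces $\sigma$ to preserve $\{1,\dots,t\}$. Likewise $\zeta_t\le1$ for $t>k$, and for $t>k+1$ equality forces $\sigma$ to preserve $\{t,\dots,d\}$. Up to sign, the term of $v^{-e}\det M(e)$ indexed by $\sigma$ is
\[
\zeta_k^{x_k}\prod_{t\ne k}\zeta_t^{x_t+1}\prod_j\vartheta_{j,\sigma(j)}\in[0,1].
\]
It tends to zero unless $\sigma$ fixes every $j\ne k,k+1$. The term of the transposition $(k\ \,k+1)$ contains $\vartheta_{k,k+1}$, so it also tends to zero. The term of the identity tends to $C$.
\end{proof}

To obtain product forms, suppose that the jumps are bounded, and let $a$ and $b$ be the largest values of $X_k$ and $X_{k+1}$. We call the jumps \emph{non-degenerate} if $a,b\ge1$. This is automatic under C$^*$: then $K$ is symmetric, so $G_k$ and $G_{k+1}$ have the same support, and their means have opposite signs.

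\begin{lemma}\label{residue}
Let the jumps be bounded and non-degenerate. Counted with multiplicity, $\kappa_k$ has $a$ zeros $\xi_1,\dots,\xi_a$ in $0<|w|<v_k$, and $\kappa_{k+1}$ has $b$ zeros $\eta_1,\dots,\eta_b$ in $|w|>v_{k+1}$. Moreover,
\begin{equation}\label{marg}
F_k(z)=\prod_{s=1}^a\frac{v_k-\xi_s}{v_k-\xi_sz},\qquad
F_{k+1}(z)=\prod_{s=1}^b\frac{\eta_s-v_{k+1}}{\eta_s-v_{k+1}z}.
\end{equation}
Form the lists $\cX=(v_1,\dots,v_d,\xi_1,\dots,\xi_a)$ and $\cY=(v_1,\dots,v_d,\eta_1,\dots,\eta_b)$. For $N\in\{1,K\}$ and $e=e(x)$ with $x\ge0$,
\begin{equation}\label{res}
J_N(e)=\sum_{u}P_{N,u}(e)\,u^e,
\end{equation}
where $u$ runs over the distinct points of $\cX^k\times\cY^{d-k}$ and the $P_{N,u}$ are polynomials. If $u_j$ has multiplicity $m_j$ in its list, then $P_{N,u}$ has degree less than $m_j$ in $e_j$, and its coefficient of $\prod_je_j^{m_j-1}$ is a nonzero multiple of $\Delta(u)N(u)$.
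\end{lemma}
\begin{proof}
The first part is the standard Wiener--Hopf factorization. Let $-c$ be the smallest value of $X_k$. For $t$ slightly larger than $1$ we have $\E t^{X_k}<1$. By Rouch\'e's theorem, the polynomial $z^c(1-\E z^{X_k})$ of degree $a+c$ has $c$ zeros in $|z|<t$ for all such $t$. It therefore has $a$ zeros $v_k/\xi_s$ in $|z|>1$. Let $F$ be the first product in \eqref{marg}. Then $(\E z^{X_k}-1)F(z)/(1-z)$ is a Laurent polynomial that vanishes at infinity, so it has only negative powers. Thus the coefficients of $F(z)/(1-z)$ solve the one-dimensional equation \eqref{eq}. They tend to $1$, and Lemma \ref{unique} gives $F=F_k$. The same argument applies to queue $k+1$.

Let $g_+$ and $g_-$ be the monic polynomials whose lists of zeros are $\cX$ and $\cY$. By \eqref{marg}, $\Phi_j(w)$ is a nonzero multiple of $w^a/g_+(w)$ for $j\le k$, and of $1/g_-(w)$ for $j>k$. Recall that $K$ is symmetric in $w_1,\dots,w_k$ and in $w_{k+1},\dots,w_d$. For $j\le k$, it follows that $w_j^aN$ is a polynomial in $w_j$, so the integrand of $J_N(e)$ has no pole at $w_j=0$. For $j>k$, the degree of $\Delta N$ in $w_j$ is at most $b+d-1$, so the integrand is $O(w_j^{-2})$ at infinity. We can therefore take residues at $\cX$ inside $|w_j|=R$, and at $\cY$ outside $|w_j|=r$. This gives \eqref{res}. The top coefficient arises when all derivatives in the residue formula fall on $w^e$.
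\end{proof}

Let $\cU$ be the set of $u\in\cX^k\times\cY^{d-k}$ with distinct entries, and define
\begin{gather*}
\gamma_i(u)=\prod_{j\le i}\frac{u_j}{v_j}\quad(i\le k),\qquad\gamma_i(u)=\prod_{j\ge i}\frac{v_j}{u_j}\quad(i>k),\\
c(u)=\Delta(u)\prod_{j\le k}\frac{u_j^{a+k-j}}{g_+'(u_j)}\prod_{j>k}\frac{u_j^{k-j}}{g_-'(u_j)},
\end{gather*}
the latter when neither list has a repeated entry.

\begin{theorem}[Main result]\label{main}
Let $d\ge2$, and let the walk \eqref{rec} be stable and satisfy Conditions B$^*$ and C$^*$.
\begin{enumerate}
\item Its stationary distribution function is the determinant \eqref{cand}, that is, $H=\widehat H$ on $\Z_+^d$.
\item If the jumps are bounded, then $H$ is a finite sum of product forms $\gamma(u)^x$ with polynomial coefficients. If in addition neither $\cX$ nor $\cY$ has a repeated entry, then for all $x\in\Z_+^d$,
\begin{equation}\label{sum}
\pi(x)=\sum_{u\in\cU}\frac{c(u)}{c(v)}\prod_{i:\,x_i>0}\Big(1-\frac1{\gamma_i(u)}\Big)\gamma_i(u)^{x_i}.
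\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{error} and \ref{stop}, $\widehat H$ solves \eqref{eq}. Lemmas \ref{limit} and \ref{unique} then give part 1.

For $x=\partial n$ we have $\prod_j(u_j/v_j)^{n_j}=\gamma(u)^x$. The first claim of part 2 thus follows from \eqref{J} and \eqref{res}. When all poles are simple, the residues give $H(x)=c'\sum_{u\in\cU}c(u)\gamma(u)^x$ for a constant $c'$. All entries of $\cX$ other than $v_1,\dots,v_k$ have modulus less than $v_k$. So for $i\le k$, either $\{u_1,\dots,u_i\}=\{v_1,\dots,v_i\}$ and $\gamma_i(u)=1$, or $|\gamma_i(u)|<1$. The same holds for $i>k$ with the sets $\{u_i,\dots,u_d\}$ and $\{v_i,\dots,v_d\}$. Only $u=v$ survives as $\min_ix_i\to\infty$, whence $c'=1/c(v)$. Taking differences in the positive coordinates of $x$ gives \eqref{sum}.
\end{proof}

\begin{remark}\label{star}
The compensation pattern can be read off from \eqref{sum}. Exchanging $u_j$ and $u_{j+1}$, with $j\ne k$, changes a single factor $\gamma_i$, so these terms compensate in pairs. Changing $u_k$ alters only $\gamma_k$, so terms compensate in groups of at least $a+1$ on the boundary of queue $k$. For queue $k+1$ the groups have at least $b+1$ terms.

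For bounded non-degenerate jumps, $\kappa_k$ and $\kappa_{k+1}$ are strictly convex in $\log w$, and each has exactly two positive zeros, both simple. Under C$^*$, equation \eqref{g} shows that $(w-v_{k+1})\kappa_k(w)$ and $(w-v_k)\kappa_{k+1}(w)$ are proportional. Hence the positive $\xi_s$ and the positive $\eta_s$ are the same number $v_*\in(v_{k+1},v_k)$. If $a=b=1$, then $\cX=\cY$ and $\cU$ corresponds to the permutations of $d+1$ symbols. In that case $H$ is the alternating sum known from Weyl chambers \cite{BBO,LLP1}. The further roots that appear for long jumps have no counterpart there.
\end{remark}

\subsection{The case of bounded jumps: Necessity of the condition}
We now drop C$^*$ and ask when the formula holds. At a single load there is a finite test.

\begin{proposition}\label{test}
Consider a stable walk that satisfies B$^*$ and has bounded non-degenerate jumps. If $H=\widehat H$, then $K(u)=0$ for all $u\in\cU$. The converse holds if neither $\cX$ nor $\cY$ has a repeated entry.
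\end{proposition}
\begin{proof}
By Lemmas \ref{unique}, \ref{error} and \ref{limit}, we have $H=\widehat H$ if and only if $J_K(e(x))=0$ for all $x\ge0$. The map $u\mapsto\gamma(u)$ is injective, and the functions $x^m\gamma^x$ are linearly independent on $\Z_+^d$. So the condition is that all $P_{K,u}$ in \eqref{res} vanish. Now use the last statement of Lemma \ref{residue}.
\end{proof}

Next fix the weights $p_{\mu,\nu}$, and hence $K$, and let $v$ vary. Let $\mathcal V$ be the set of all $v$ with $v_1>\dots>v_d>0$ and $K(v)=0$ for which the walk is stable. We call these points \emph{loads}. Moving in $\mathcal V$ is an exponential change of measure, which alters the drift but not the possible jumps.

\begin{theorem}\label{converse}
Suppose that finitely many $p_{\mu,\nu}$ are nonzero, that $\mathcal V\neq\emptyset$, and that the jumps are non-degenerate. Suppose also that the values of $X_k$ have greatest common divisor one, and that $K$ is irreducible in $\mathbb C[w_1^{\pm1},\dots,w_d^{\pm1}]$. Then the following are equivalent:
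\begin{enumerate}
\item Condition C$^*$ holds;
\item $H=\widehat H$ for every $v\in\mathcal V$;
\item $H=\widehat H$ for every $v$ in a nonempty relatively open subset $\mathcal O$ of $\mathcal V$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $K$ is a Laurent polynomial, C$^*$ does not depend on $v$. Indeed, fixing all variables but one in C$^*$ shows that the span of the $\varphi_l$ consists of Laurent polynomials. By Theorem \ref{main}, it remains to show that 3 implies 1.

On $\mathcal V$ the derivatives of $K$ in $w_k$ and $w_{k+1}$ are nonzero, by stability. The projections that omit $v_k$ or $v_{k+1}$ are therefore open maps on $\mathcal O$. It follows that any Laurent polynomial vanishing on a nonempty open subset of $\mathcal O$ is divisible by $K$. Otherwise its resultant with $K$ in $w_k$ would be nonzero and would vanish on an open subset of $\mathbb R^{d-1}$.

\emph{Step 1: $K$ is symmetric.} Let $K'$ be $K$ with $w_k$ and $w_{k+1}$ exchanged. Exchanging $v_k$ and $v_{k+1}$ in $v$ gives a point of $\cU$, so $K'$ vanishes on $\mathcal O$ by Proposition \ref{test}. By irreducibility, $K'=cw^mK$ for a constant $c$ and some $m\in\Z^d$. In both $K$ and $K'$ the constant term is the only negative coefficient, and at least two coefficients are positive. This forces $c>0$, then $m=0$, and then $c=1$. So $K$ is symmetric in all variables. In each variable its extreme exponents are $-a$ and $b$.

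\emph{Step 2: the marginal kernels share their zeros.} For $j=k,k+1$, the discriminant of $K$ in $w_j$ is not identically zero, by irreducibility. Nor is the restriction of $K$ to $w_j=w_l$ for $l\ne j$, since $K$ is irreducible and vanishes at a point with distinct coordinates. After shrinking $\mathcal O$, we may thus assume that the $a+b$ zeros of $\kappa_j$ are simple and that $\kappa_j(v_l)\ne0$ for $l\ne j$.

Replace the pair $(v_k,v_{k+1})$ in $v$ by $(\xi_s,v_k)$ or by $(v_{k+1},\eta_s)$. Both points lie in $\cU$. By Proposition \ref{test} and Step 1, every $\xi_s$ and every $\eta_s$ is a common zero of $\kappa_k$ and $\kappa_{k+1}$. In particular none of them equals $v_k$ or $v_{k+1}$. The positive one among the $\xi_s$, say $v_*$, is then the second positive zero of both functions, so it is also one of the $\eta_s$.

If $\kappa_j(w)=0$, then $\kappa_j(|w|)\ge0$ by the triangle inequality. By convexity in $\log w$, this gives $|\xi_s|\le v_*\le|\eta_{s'}|$ for all $s,s'$. If $|\xi_s|=v_*$, then $(\xi_s/v_*)^{X_k}=1$ almost surely, and so $\xi_s=v_*$. We have thus found $a+b-1$ distinct common zeros. The remaining zero of $\kappa_j$ is $v_j$. Hence $(w-v_{k+1})\kappa_k(w)$ and $(w-v_k)\kappa_{k+1}(w)$ are proportional.

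\emph{Step 3: the Pl\"ucker relation.} The Laurent polynomial $D=\Delta K$ is alternating. Write $y$ for $d-2$ of its variables, and put
\[
W=D(s,u_2,y)\,D(t,u_1,y)-D(t,u_2,y)\,D(s,u_1,y).
\]
By Step 2, $W=0$ for all $s,t$ whenever $(u_1,u_2)=(v_k,v_{k+1})$ and $y$ lists the other coordinates of a point $v\in\mathcal O$. So $K(u_1,u_2,y)$ divides $W$. Moreover, $W$ vanishes when $u_1=u_2$ or $u_1=y_l$. Hence $D(u_1,u_2,y)$ divides $W$ as a Laurent polynomial in $u_1$ over the field of rational functions in the other variables. The exponents of $u_1$ in $W$ lie in $[-a,b+d-1]$, and $D(u_1,u_2,y)$ attains both ends. The quotient therefore does not depend on $u_1$. Setting $u_1=s$ identifies it as $D(t,s,y)$. Rearranging,
\begin{equation}\label{pl}
D(t,u_2,y)\,D(\cdot,u_1,y)=D(t,u_1,y)\,D(\cdot,u_2,y)+D(u_1,u_2,y)\,D(\cdot,t,y).
\end{equation}

\emph{Step 4: $D$ is a determinant.} This consequence of \eqref{pl} is classical, and we include the argument. Fix base points $t_1,\dots,t_d$ with $D(t_1,\dots,t_d)\ne0$. Let $V$ be the span of the $d$ Laurent polynomials $D(\cdot,z)$ in which $z$ lists all base points but one. We claim that $D(\cdot,z)\in V$ whenever $z$ has $m$ arbitrary entries and $d-1-m$ entries that are distinct base points.

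This is clear for $m=0$. For $m\ge1$ write $z=(u_1,y)$ with $u_1$ arbitrary, and let $t,u_2$ be two of the $m+1$ unused base points. As a Laurent polynomial in the $m-1$ arbitrary entries of $y$, the factor $D(t,u_2,y)$ is nonzero, because these entries may be set equal to the remaining base points. Wherever it does not vanish, \eqref{pl} and induction give $D(\cdot,z)\in V$. Continuity gives the claim everywhere.

Take $m=d-1$. Since $D$ is alternating, it follows that $D\in V^{\otimes d}$. A nonzero alternating element of $V^{\otimes d}$, with $\dim V\le d$, is the determinant of a basis of $V$. This is C$^*$.
\end{proof}

\subsection{The case $d=2$: Three product measures}
\begin{corollary}\label{plane}
Let $Q(t+1)=(Q(t)+X(t))^+$ be a stable walk on $\Z_+^2$ that satisfies C$^*$, and let $\rho=v_2/v_1$. Then
\begin{equation}\label{pgf}
\sum_{m,n}\pi(m,n)z_1^mz_2^n=\frac{(1-\rho)(1-\rho z_1z_2)}{(1-\rho z_1)(1-\rho z_2)}\,F_1(z_1)F_2(z_2).
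\end{equation}
Suppose in addition that the jumps are bounded, and let $\rho_i\in(0,1)$ solve $\E\rho_i^{-X_i}=1$. Then $\rho=\rho_1\rho_2$ and
\begin{equation}\label{three}
\pi=\pi^{(1)}\otimes\tilde\pi^{(2)}-\tilde\pi^{(1)}\otimes\tilde\pi^{(2)}+\tilde\pi^{(1)}\otimes\pi^{(2)}.
\end{equation}
Here $\tilde\pi^{(i)}$ is a probability distribution, whose generating function $\tilde F_i$ is obtained from \eqref{marg} by replacing the factor $(1-\rho_i)/(1-\rho_iz)$ with $(1-\rho)/(1-\rho z)$.
\end{corollary}
\begin{proof}
Here $C=1$ and $e=(x_1,-x_2-1)$. The generating function of \eqref{cand} is
\[
F_1(z_1)F_2(z_2)\Big[\frac1{(1-z_1)(1-z_2)}-\frac{\rho}{(1-\rho z_1)(1-\rho z_2)}\Big].
\]
Multiplying by $(1-z_1)(1-z_2)$ gives \eqref{pgf}. For bounded jumps, Remark \ref{star} gives $v_1\rho_1=v_*=v_2/\rho_2$, so $\rho=\rho_1\rho_2$. Next,
\[
\tilde F_i(z)-F_i(z)=\frac{\rho_i-\rho}{1-\rho_i}\cdot\frac{1-z}{1-\rho z}\,F_i(z),\qquad
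\frac{\rho_1-\rho}{1-\rho_1}\cdot\frac{\rho_2-\rho}{1-\rho_2}=\rho.
\]
Hence \eqref{pgf} equals $F_1F_2-(\tilde F_1-F_1)(\tilde F_2-F_2)$, which is \eqref{three}.

It remains to see that $\tilde\pi^{(1)}$ is a probability distribution. Since $K(v_1,v_*)=0$, the same weights define a jump law at the point $(v_1,v_*)$. With $g$ as in Lemma \ref{stop} we have $g(v_*)=0$, so $(w-v_*)K(w,v_*)=\varphi_2(v_*)g(w)$. By \eqref{g}, the zeros of $K(\cdot,v_*)$ are those of $\kappa_1$, with $v_*$ replaced by $v_2$. As $v_2<v_1$, queue 1 has negative drift under the new law. By the one-dimensional formula \eqref{marg}, its stationary generating function is $\tilde F_1$. The argument for $\tilde\pi^{(2)}$ is symmetric.
\end{proof}

Formula \eqref{pgf} shows that the two stationary queue lengths become independent when the same independent geometric variable with ratio $\rho$ is added to both.

\section{Three queueing examples}\label{examples}
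\subsection{Randomly alternating service: The theorem of Adan and Dimitriou}\label{ex1}
In the model of \cite{DWFB}, $Q(t+1)=(Q(t)-S^\circ(t))^++A^\circ(t)$. The vector $S^\circ$ equals $(1,0)$ with probability $\tau$ and $(0,1)$ otherwise. The coordinates of $A^\circ$ are Bernoulli variables with means $\lambda_1,\lambda_2$, independent of each other and of $S^\circ$. This walk satisfies Conditions A--D \cite[Section 3.1]{AD}.

Conversely, take any stable walk that satisfies A--D. Condition D requires $q_{1,0},q_{0,1}>0$. If the products in \eqref{oldC} were zero, then $q_{-1,0}=q_{0,-1}=0$, and the two drifts could not both be negative. So all six probabilities in \eqref{oldC} are positive. Define $\tau,\lambda_1,\lambda_2$ by
\[
\frac{\tau}{1-\tau}=\frac{q_{0,1}}{q_{1,0}},\qquad
\frac{\lambda_1}{1-\lambda_1}=\frac{q_{0,1}}{q_{-1,1}},\qquad
\frac{\lambda_2}{1-\lambda_2}=\frac{q_{-1,1}}{q_{-1,0}}.
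\]
By \eqref{oldC}, the six probabilities are a common multiple of those of the queueing model. Conditions B and D express the probability of each nonzero jump from a boundary state as a homogeneous function of degree one of these six. The two transition matrices are therefore proportional off the diagonal, and they have the same stationary distribution.

The contents after service, $(Q-S^\circ)^+$, form a Lindley walk with jump $A^\circ-S^\circ$. By Remark \ref{rem2d} it satisfies C$^*$, with $\rho=\lambda_1\lambda_2/((1-\lambda_1)(1-\lambda_2))$, and $\rho<1$ by stability. Here $a=b=1$, so the factors in \eqref{three} are geometric. The three pairs of ratios are
\[
(\rho_1,\rho_1\rho_2),\qquad(\rho_1\rho_2,\rho_1\rho_2),\qquad(\rho_1\rho_2,\rho_2).
\]
The stationary law of $Q$ follows by adding an independent copy of $A^\circ$. This multiplies a factor $(1-\gamma)\gamma^m$ in coordinate $i$ by $1-\lambda_i+\one_{\{m>0\}}\lambda_i/\gamma$. The result is the three-term formula of \cite[Section 2.1]{AD}, including its boundary values.

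\subsection{Long jumps to the South-East and North-West}\label{ex2}
Take $\rho\in(0,1)$, numbers $\theta,\theta'\ge0$ that are not both zero, and two nonnegative sequences $(\beta_p)_{p\ge1}$ and $(\beta'_p)_{p\ge1}$. Assume that $\sum\beta_pR^p$ and $\sum\beta'_pr^{-p}$ converge for some $R>1$ and $0<r<\rho$. For $i,j\ge0$ with $i+j\ge1$, let
\begin{align*}
q_{-i,j}&=\rho^{j}\big(\theta\beta_{i+j}+\theta'\beta_{i+j-1}\one_{\{ij>0\}}\big),\\
q_{i,-j}&=\rho^{-j}\big(\theta'\beta'_{i+j}+\theta\beta'_{i+j-1}\one_{\{ij>0\}}\big).
\end{align*}
Scale these numbers so that their sum is at most one, and give the remaining mass to $(0,0)$. Then C$^*$ holds with $v=(1,\rho)$ and
\[
\varphi_1(w)=\sum_p\beta_pw^{p+1}-\sum_p\beta'_pw^{-p}+\ell(w),\qquad\varphi_2(w)=\theta+\theta'w,
\]
where the affine function $\ell$ is chosen to produce the constant term $q_{0,0}-1$ of $K$. This is checked by dividing each $w_1^mw_2^n-w_1^nw_2^m$ by $w_1-w_2$. So \eqref{pgf} holds for the Lindley walk whenever both drifts are negative. The interior of the walks in \cite{AD} is the case $\beta_p=\beta'_p=0$ for $p\ge2$. The steps of \cite{BFR} correspond to $\theta'=0$ and $\beta'_p=0$ for $p\ge2$.

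For instance, let $\rho=1/4$, $\theta=1$, $\theta'=0$ and $83(\beta_1,\beta_2,\beta_1',\beta_2')=(12,32,3/2,1)$, with all other weights zero:
\[
\begin{array}{c|cccccccc}
X&(-1,0)&(0,1)&(-2,0)&(-1,1)&(0,2)&(1,-1)&(2,-1)&(1,-2)\\\hline
83\,q&12&3&32&8&2&6&4&16
\end{array}
\]
The drift is $(-54,-27)/83$. For both coordinates, the roots of $\E z^{X_i}=1$ in $|z|>1$ are $2$ and $-8$. The generating function of $\pi$ is therefore
\[
\frac{243}{1024}\cdot\frac{1-z_1z_2/4}{f(z_1)f(z_2)},\qquad f(z)=(1-z/2)(1-z/4)(1+z/8).
\]
So $\pi$ has eight product-form terms. Their ratios are all pairs from $\{\frac12,\frac14,-\frac18\}$ except $(\frac12,\frac12)$.

\subsection{A line of $d$ queues with batch transfers}\label{ex3}
Fix $v_1>\dots>v_d>0$ and nonnegative sequences $(\beta_p)_{p\ge0}$ and $(\beta'_p)_{p\ge0}$. Assume that $\sum\beta_pR^p$ and $\sum\beta'_pr^{-p}$ converge for some $R>v_1$ and $0<r<v_d$. In each slot a direction and a batch vector $B\in\Z_+^d$ are drawn. Write $|B|=\sum_jB_j$ and $(L_0,\dots,L_d)=(B_1,\dots,B_k,0,B_{k+1},\dots,B_d)$. The weights are normalized so that the following probabilities add up to one.
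\begin{itemize}
\item With probability $\beta_{|B|}v^B$, batches move to the left:
\[Q_i\mapsto(Q_i-L_{i-1})^++L_i.\]
\item With probability $\beta'_{|B|}v^{-B}/(v_1\cdots v_d)$, batches move to the right, and one job moves from queue $k+1$ to queue $k$:
\[Q_i\mapsto(Q_i-L_i-\one_{\{i=k+1\}})^++L_{i-1}+\one_{\{i=k\}}.\]
\end{itemize}
A queue receives its full batch even when its neighbour holds too few jobs. Subject to the moment assumption, the law of the total batch size in each direction is arbitrary.

Condition B$^*$ holds. A move to the left corresponds to one-row tableaux with $B_j$ entries $j$, for which $\varepsilon_j=B_{j+1}$. A move to the right corresponds to types $(-1,\dots,-1,-1-p)$. In that case every column omits one letter, $B_j$ columns omit $j$, and $\varepsilon_j=B_j$. In terms of the complete symmetric polynomials $h_p$,
\[
K(w)=\sum_p\beta_ph_p(w)+\frac1{w_1\cdots w_d}\sum_p\beta'_ph_p(w_1^{-1},\dots,w_d^{-1})-1.
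\]
The bialternant formula for Schur functions gives C$^*$, with $\varphi_l(w)=w^{d-l}$ for $l\ge2$ and
\[
\varphi_1(w)=\sum_p\beta_pw^{p+d-1}-w^{d-1}+(-1)^{d-1}\sum_p\beta'_pw^{-p-1}.
\]

Suppose that $\beta_p>0$ for some $p\ge1$ and that $\beta'$ is not zero. Pair each value of $G$ with the value obtained by exchanging coordinates $j$ and $j+1$. Since $K$ is symmetric and $v_j>v_{j+1}$, this shows that $\E G_j>\E G_{j+1}$. Hence the walk is stable if and only if $\E G_k>0>\E G_{k+1}$. This holds on a nonempty interval of relative frequencies of the two directions, around the value at which $\E G_k+\E G_{k+1}=0$. Theorem \ref{main} then gives the stationary distribution, for every $d$.

\section{Discussion}\label{discussion}
The two conditions play separate roles. Condition B$^*$ reduces the equilibrium equations on all faces of the orthant to the single integral of Lemma \ref{error}. Condition C$^*$ makes the two marginal kernels divisors of one function $g$, and the stationarity of the two marginals then forces the integral to vanish. From this point of view, \eqref{oldC} consists of a symmetry and the smallest Pl\"ucker relation. Neither Condition A nor the restriction to small jumps is needed.

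Proposition \ref{test} and Theorem \ref{converse} concern the formula \eqref{cand}. They do not classify all walks whose stationary distribution is a finite sum of product forms: independent queues, and the five-term example of \cite{CBG1}, are of other kinds. We have not treated Markov-modulated walks, which are also proposed in \cite{AD}. It would be interesting to find comparable formulas when three or more dependent queues with long jumps all follow Lindley's recursion.

\end{document}
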